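# HOW MANY DERIVATIVES ARE NEEDED FOR QUADRATIC CONVERGENCE AT A DEGENERATE MINIMUM?

Claude

*Autonomous unpublished manuscript*

We consider functions of class $C^{p+1}$ with a degenerate minimum of even order $p\ge4$, that is, with growth of order $p$ along a possibly curved ravine. A method is deterministic, has unlimited memory, and evaluates derivatives up to order $d$, where $2\le d\le p$. We prove that the local $R$-order 2 per evaluation is attainable in every dimension if and only if $d(d-1)\ge2(p-1)$. If $d\ge3$ and $d^m\le p\le1+d^m(d-1)/2$, then the best order attainable in every dimension is exactly $2^{1/m}$. In particular, for $p=4$ the order $4/3$ obtained by Zadachyn and Bebiya with four derivatives can be raised to the optimal value 2 with three derivatives. With two derivatives, the best order attainable in every dimension lies between $2^{1/3}$ and $2^{1/2}$.

**1. Introduction.** Newton's method generally loses its quadratic convergence at a minimum with a singular Hessian. Higher derivatives can restore it, but they are expensive, so it is natural to ask how many are needed.

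Zadachyn and Bebiya [1] treat minima that satisfy the higher-order sufficient conditions of [2]. Their combined methods use Newton's step on the range of the Hessian and a different step on its kernel. At a minimum of order four they obtain the order $4/3$ for a method with four derivatives, and a sublinear estimate for a method with two. Both estimates are derived for a zero Hessian. The general case is referred to the principle that a combination is as fast as its slower component.

Regularized tensor methods with $d\ge p$ derivatives have order $d/(p-1)$ for functions that are uniformly convex of degree $p$ [3], and this rate is sharp [4]. Their quadratic convergence therefore requires $d\ge2p-2$. Deflation [5] and the corank-one method of [6] converge quadratically at singular zeros of polynomial systems. Applied to the gradient at a minimum of order $p$, they use derivatives of order $p$. Modifications of Newton's method at singular roots were studied by Griewank [7] and Kelley [8]. Under fourth-order growth, alternating steps towards and along a ravine gives nearly linear convergence of a first-order method [9]. Limits on the speed of all methods are known for simple scalar zeros [10] and for strongly convex functions [11, 12]. We are not aware of a published determination of the optimal order when the Hessian is singular but nonzero.

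Our aim is to find how far the rates in [1] can be improved by any deterministic method. For objectives of class $C^{p+1}$, about $\sqrt{2p}$ derivatives turn out to be necessary and sufficient for quadratic convergence in all dimensions. The obstruction comes from the interaction of the two subspaces. Two derivatives give order 2 when the Hessian is nonsingular, and also when it is zero, but not in the general mixed case.

Our method combines Schröder's step for multiple roots [13] with the ravine reduction used in [9]. It keeps the iterates near a regular direction, a notion taken from [7]. The lower bounds use a resisting oracle [14] and chains of hidden coordinates, as in [11, 12]. Their new ingredient is a way to move a degenerate minimum while preserving its degeneracy and all earlier answers.

Section 2 states the results. Section 3 presents the method and analyzes its convergence rate. Section 4 proves the lower bounds.

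**2. Statement of the problem and main results.** Throughout, $p\ge4$ is even, $2\le d\le p$, and $m\ge1$ is an integer. We write $f^{(j)}$ for the $j$th derivative and $|\cdot|$ for Euclidean and operator norms. The letters $c,C$ denote positive constants that may change from line to line.

**Definition 2.1.** A point $x^*$ is a *degenerate minimum of order $p$* of $f\in C^{p+1}(\mathbb R^n)$ if $f^{(2)}(x^*)$ is singular and, near $x^*$,

$$f(x)-f(x^*)\ge c|x-x^*|^p\ \text{ for all }x,\qquad f(x)-f(x^*)\le C|x-x^*|^p\ \text{ for }x\in M.\tag{1}$$

Here $M$ is some $C^1$ manifold through $x^*$ whose tangent space at $x^*$ is $\operatorname{Ker}f^{(2)}(x^*)$.

For $f\in C^{p+1}$, the sufficient conditions of [1, Theorem 2.2] imply (1) with an affine $M$. For $p=4$ they are equivalent to (1), since both express the positivity of the form $Q$ in (3) below. For $p\ge6$ our class is wider, because it is invariant under smooth changes of variables. For example, it contains $(y-z^2)^2+z^6$. The lower bounds for $p\ge6$ refer to this wider class.

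A *$d$-method* receives $x_0$ and determines $x_{k+1}$ by an arbitrary deterministic rule from $x_i$ and $f^{(j)}(x_i)$, where $i\le k$ and $0\le j\le d$. It may know $n$ and $p$. Every evaluation point, including a trial point of a line search, counts as an iterate. The *order* ($R$-order) of the iterates is

$$\liminf_{k\to\infty}\Big(\log^+\frac1{|x_k-x^*|}\Big)^{1/k}.$$

A method *has order $\lambda>1$ in $\mathbb R^n$* if, for every pair $(f,x^*)$ in Definition 2.1, this quantity is at least $\lambda$ for all $x_0$ in some neighborhood of $x^*$. The neighborhood may depend on $f$. Let $\omega(d,p)$ be the supremum of those $\lambda$ for which a $d$-method of order $\lambda$ exists in every dimension.

**Theorem 2.1.** *If $d^m(d-1)\ge2(p-1)$, then Algorithm 1 below has order $2^{1/m}$ in every dimension.*

Denote by $\lambda_*$ the positive root of $p\lambda^2-2\lambda=2d(d-1)$. Note that $\lambda_*<2$ exactly when $d(d-1)<2(p-1)$.

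**Theorem 2.2.** *Assume one of the following:*

(a) *$d(d-1)<2(p-1)$ and $\Lambda>\max\{\lambda_*,(1+\sqrt5)/2\}$;*

(b) *$p\ge d^m$ and $\Lambda>2^{1/m}$; if $d=2$ and $m\ge3$, assume also $p\ge2^{m+1}$.*

*Then, for all sufficiently large $n$ and every $d$-method in $\mathbb R^n$, there is a function with a degenerate minimum of order $p$ for which the order of the iterates is less than $\Lambda$ for every $x_0\in\mathbb Q^n$.*

Since $\mathbb Q^n$ is dense, the two theorems give the following.

**Corollary 2.1.**

1. *Always $\omega(d,p)\le2$, with equality if and only if $d(d-1)\ge2(p-1)$.*
2. *If $d\ge3$ and $d^m\le p\le1+d^m(d-1)/2$, then $\omega(d,p)=2^{1/m}$.*
3. *If $d\ge3$, then $1/\log_2\omega(d,p)$, the number of evaluations per doubling of the correct digits, lies between $\lfloor\log_dp\rfloor$ and $\lceil\log_dp\rceil$.*
4. *$\omega(4,4)=\omega(3,4)=2$ and $2^{1/3}\le\omega(2,4)\le2^{1/2}$.*

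Algorithm 1 attains all the exact values in this corollary. Table 1 lists the first cases.

Table 1. Even values of $p\ge d$ for which Corollary 2.1 gives the indicated optimal order

| $d$ | $\omega=2$ | $\omega=2^{1/2}$ | $\omega=2^{1/3}$ |
|---|---|---|---|
| 3 | 4 | 10 | 28 |
| 4 | 4–6 | 16–24 | 64–96 |
| 5 | 6–10 | 26–50 | 126–250 |

The threshold has a simple interpretation. A step of length $\rho$ along the ravine misses it by about $\rho^d$. The Hessian along the ravine is then known with error $\rho^{d(d-1)}$. The next quadratic step starts at distance $\rho^2$ from $x^*$ and needs this error to be at most $\rho^{2(p-1)}$.

**3. A combined method.**

**3.1. Reduction to the ravine.** Let $\ell=\dim\operatorname{Ker}f^{(2)}(x^*)$. Split the coordinates as $x=(y,z)$, with $z\in\mathbb R^\ell$, so that $f_{yy}(x^*)$ is positive definite. Near $x^*$, the function $f(\cdot,z)$ has a unique minimizer $\varphi(z)$, and $\varphi\in C^p$. The graph of $\varphi$ is the ravine. Put $w(x)=|y-\varphi(z)|$ and $r(z)=f(\varphi(z),z)$. Then

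$$r^{(1)}=f_z,\qquad r^{(2)}=f_{zz}-f_{zy}f_{yy}^{-1}f_{yz},\tag{2}$$

where the right-hand sides are taken at $(\varphi(z),z)$. In particular, $r\in C^{p+1}$.

The kernel contains no nonzero vector $(y,0)$, so $M$ is locally a graph over $z$. By (1), $r(z)-r(z^*)$ lies between two positive multiples of $|z-z^*|^p$. Hence there is a positive definite form $Q$ of degree $p$ such that

$$r^{(j)}(z)=Q^{(j)}(z-z^*)+O(|z-z^*|^{p+1-j}),\qquad j=1,2.\tag{3}$$

The polynomial $\det Q^{(2)}$ is not identically zero. Indeed, let $v$ minimize $Q$ on the unit sphere. The function $Q(z)-Q(v)|z|^p$ is nonnegative and vanishes at $v$. Its Hessian at $v$ is therefore positive semidefinite, so $Q^{(2)}(v)$ is positive definite.

Let $T$ be the Taylor polynomial of $f$ of degree $d$ at $x=(y,z)$. Denote by $Y(x,z')$ the result of $d$ Newton steps for the equation $T_y(\cdot,z')=0$, started at $y$. Denote by $g(x)$ and $H(x)$ the right-hand sides of (2), computed for $T$ at $(Y(x,z),z)$. All these quantities require only the evaluation at $x$.

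**Lemma 3.1.** *For $x$ near $x^*$ and $z'$ near $z^*$,*

$$|Y(x,z')-\varphi(z')|\le C\big(w(x)+|z'-z|\big)^d,$$

$$|g(x)-r^{(1)}(z)|\le Cw(x)^d,\qquad|H(x)-r^{(2)}(z)|\le Cw(x)^{d-1}.$$

**Proof.** Put $h=w(x)+|z'-z|$. At distance $O(h)$ from $x$ we have $T^{(j)}-f^{(j)}=O(h^{d+1-j})$ for $j=1,2$. Thus $T_y(\varphi(z'),z')=O(h^d)$. Near $x^*$, the matrix $T_{yy}$ is uniformly positive definite and $T^{(3)}$ is bounded. Therefore $T_y(\cdot,z')$ has a zero within $O(h^d)$ of $\varphi(z')$, and the Newton steps find it with error $O(h^{2^d})$. This proves the first estimate. The other two follow from it, from (2), and from the same Taylor estimates with $z'=z$. ∎

**Algorithm 1. Combined method with $m$ evaluations per cycle**

**Input:** $x_0,d,p,m$.

**Initialization:**

1. Put $\rho=|f^{(1)}(x_0)|^{1/p}$. If $\rho=0$, remain at $x_0$.
2. Let $\ell$ be the number of eigenvalues of $f^{(2)}(x_0)$ not exceeding $\rho$. Take as $y$ the $n-\ell$ coordinates with the largest principal minor of $f^{(2)}(x_0)$.
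3. For each $v\in\{1,\dots,\ell p\}^\ell$, start from $x=(y_0,z_0+\rho v)$ and repeat $x\leftarrow(Y(x,z),z)$ a total of $p$ times. Keep the pair $(v,x)$ with the largest $|\det H(x)|$.

**Repeat:**

4. Put $\hat z=z-(p-1)H(x)^{-1}g(x)$.
5. Put $\rho_+=\rho^2\log(1/\rho)$ and $z_+=\hat z+\rho_+v$.
6. Do $m$ times: set $x\leftarrow(Y(x,z_+),z_+)$ and evaluate at the new $x$.
7. Set $\rho\leftarrow\rho_+$.

Step 3 is performed once, so its cost does not affect the order. It only serves to find $v$ with $\det Q^{(2)}(v)\ne0$. A single Gaussian vector has this property with probability one.

**3.2. Analysis of the convergence rate.**

**Proof of Theorem 2.1.** Near $x^*$ we have $w(x)\le C|f_y(x)|$. By (3) and Euler's identity,

$$c|z-z^*|^{p-1}\le|r^{(1)}(z)|\le|f_z(x)|+Cw(x).$$

Consequently, $|x_0-x^*|\le C|f^{(1)}(x_0)|^{1/(p-1)}=o(\rho)$ as $x_0\to x^*$. Step 2 therefore finds the correct $\ell$ and one of the finitely many splittings allowed in Subsection 3.1.

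By Lemma 3.1, each trial in step 3 ends with $w(x)=O(\rho^{2^p})$ and $\rho^{2-p}H(x)=Q^{(2)}(v)+o(1)$. The nonzero polynomial $\det Q^{(2)}$ has degree less than $\ell p$, so it does not vanish on the whole grid. Thus the selected $v$ has $\det Q^{(2)}(v)\ne0$ when $x_0$ is close to $x^*$. Fix $\beta>0$ such that $Q^{(2)}$ is invertible on the closed ball of radius $\beta$ about $v$. After initialization,

$$|z-z^*-\rho v|\le\beta\rho,\qquad w(x)^{d-1}\le\rho^{p-1}.\tag{4}$$

We show that a cycle preserves (4) when $\rho$ is small. By (3), (4) and Lemma 3.1, we have $|H(x)^{-1}|\le C\rho^{2-p}$ and $w(x)\le\rho$. Euler's identity $Q^{(2)}(z)z=(p-1)Q^{(1)}(z)$ gives

$$H(x)(\hat z-z^*)=H(x)(z-z^*)-(p-1)g(x)=O\big(\rho^p+\rho\,w(x)^{d-1}+w(x)^d\big)=O(\rho^p).$$

Hence $|\hat z-z^*|\le C\rho^2\le\beta\rho_+$, which is the first inequality in (4) for the next cycle.

Since $|z_+-z|=O(\rho)$, the $i$th point in step 6 has $w=O(\rho^{d^i})$. At the last point,

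$$w^{d-1}\le C\rho^{d^m(d-1)}\le C\rho^{2(p-1)}\le\rho_+^{p-1}.$$

Thus (4) is preserved, and all $m$ points of the cycle lie within $C\rho_+$ of $x^*$.

Finally, let $a_k$ be the value of $\log(1/\rho)$ after $k$ cycles. Then $a_{k+1}=2a_k-\log a_k\ge\frac32a_k$. The product $\prod_k\big(1-\frac{\log a_k}{2a_k}\big)$ is therefore positive, and $a_k\ge c2^k$. These cycles use $mk+O(1)$ evaluations. ∎

If $f^{(2)}(x^*)=0$, then $y$ is absent and $w\equiv0$. The same proof then gives order 2 with $d=2$ and $m=1$, for every $p$. By Corollary 2.1, the attainable order for a mixed problem can thus be lower than for each of its two parts.

**4. Lower bounds.**

**4.1. Reduction to finitely many evaluations.** Write $\mathbb R^n=\mathbb R^{n_1}\times\mathbb R^{n_2}$ and

$$F(y,z)=\tfrac12|y|^2+|z|^p.$$

Let $B_1,B_2$ be the closed balls of radii 1 and 2 about the origin, and let $\|\cdot\|_\Omega$ be the $C^{p+1}$ norm on $\Omega$. A *configuration* $(f,\Psi,B)$ consists of a function $f\in C^\infty(\mathbb R^n)$, a polynomial map $\Psi$, and a closed ball $B\subset B_1$, with center $x_B$ and radius $R$, such that

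$$\Psi(x_B)=0,\qquad f=F\circ\Psi\ \text{ on }B,\qquad\|\Psi-\mathrm{id}\|_{B_1}\le\tfrac14-\sqrt R.$$

The concentric ball of radius $R/2$ is denoted by $\frac12B$. A method announces points one at a time, and we answer each with derivatives of orders $0,\dots,d$.

In case (a), put $m=1$ and fix $\lambda$ with $\max\{\lambda_*,(1+\sqrt5)/2\}<\lambda<\min\{2,\Lambda\}$. In case (b), fix $\lambda$ with $2^{1/m}<\lambda<\Lambda$.

**Lemma 4.1.** *There is $K\ge2$, depending only on $d,p,m,\lambda$, with the following property. Let $N$ be a multiple of $m$, let $n_1,n_2>2N$, and let $(f,\Psi,B)$ be a configuration with $R\le R_0$. Then any $N$ successively announced points can be answered so that all the answers agree with the function $\tilde f$ of a configuration $(\tilde f,\tilde\Psi,\tilde B)$, where:*

- *$\tilde f=f$ outside $B$, and $\|\tilde f-f\|_{B_1}+\|\tilde\Psi-\Psi\|_{B_1}\le CR$;*
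- *$\tilde B\subset\frac12B$ has radius $R^{K\lambda^N}$ and contains none of the $N$ points.*

*The constants $R_0$ and $C$ depend only on $d,p,m,\lambda,N,n$.*

**Proof of Theorem 2.2.** Choose $N$ and $\Lambda'$ with $K^{1/N}\lambda<\Lambda'<\Lambda$, and let $n\ge4N+2$. List the points of $\mathbb Q^n$ so that each occurs infinitely often. Start from $(F,\mathrm{id},B)$ with a small ball $B$.

At stage $j$, run the method afresh from the $j$th listed point. Answer its first $\nu N$ evaluations by applying Lemma 4.1 $\nu$ times. This multiplies $\log(1/R)$ by $(K\lambda^N)^\nu$. We can therefore choose $\nu\ge j$ so that the final radius $R'$ satisfies $\log(2/R')\le(\Lambda')^{\nu N-1}$.

The balls shrink to a point $x^*$ interior to all of them. The functions and the maps converge in $C^{p+1}(B_1)$ to limits $f$ and $\Psi$, and $f=F$ outside the first ball. Every answer agrees with $f$, because each later application of the lemma changes the function only inside a closed ball that excludes the answered point. At every stage, $|x_{\nu N-1}-x^*|\ge R'/2$. The order from each rational starting point is therefore at most $\Lambda'$.

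Passing to the limit in the derivatives at $x^*$ gives $f=F\circ\Psi+o(|x-x^*|^{p+1})$. Moreover, $\Psi$ is a local diffeomorphism with $\Psi(x^*)=0$. Hence Definition 2.1 holds with $M=\Psi^{-1}\{y=0\}$. ∎

**4.2. Modifications that preserve the answers.** The rest of the section proves Lemma 4.1. Put $\varepsilon=R^{p+2}$. We use the following terms.

- A function is *flat* at a point if its derivatives of orders $0,\dots,d$ vanish there.
- A polynomial is *bounded* if its degree and coefficients are bounded by a constant $C$ as in Lemma 4.1.
- A *$y$-coordinate* is a function $s=\langle e_s,y\rangle$ with $|e_s|=1$. A *$z$-coordinate* $t=\langle e_t,z\rangle$ is defined similarly.
- $\chi$ is a fixed smooth cutoff, of a scalar or vector argument, equal to 1 for $|\cdot|\le\frac12$ and to 0 for $|\cdot|\ge1$.

We describe a point $x$ by its current coordinates $(y,z)=\Psi(x)$. Let $S$ consist of the points answered so far in the present application of the lemma. A point announced outside $B$ is unaffected by our modifications. We answer it by $f$ and let $x_B$ take its place in the construction. Thus $S\subset B_2$.

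A *move* is given by a smooth function $G$ and a polynomial map $\Theta$ such that

$$G\text{ is flat on }S,\qquad\|G\|_{B_2}+\|\Theta-\mathrm{id}\|_{B_2}\le C\varepsilon.$$

It replaces $f$ by $f+\chi((x-x_B)/R)\,G(\Psi(x))$ and $\Psi$ by $\Theta\circ\Psi$. This preserves all earlier answers. It changes $f$ by $O(R)$ and $\Psi$ by $O(\varepsilon)$ in $C^{p+1}(B_1)$. We make at most $2N$ moves, so $\|\Psi-\mathrm{id}\|_{B_1}\le\frac14$ throughout.

We maintain the following property.

**Property $I(\delta)$.** The equality $f=F\circ\Psi$ holds at all points of $\frac12B$ with $|z|\le\delta$. There is an affine function $u(z)$ with $u(0)=\delta$, $|\nabla u|\le2$ and $u=0$ on $S$.

In particular, $|z|\ge\delta/2$ on $S$. Initially $S$ is empty, and we take $\delta=\varepsilon^L$. Below we use finitely many inequalities of the form $C\delta^\alpha\le\varepsilon^{\alpha'}$, where $\alpha>0$ and $\alpha'$ depend only on $d,p,m,\lambda$. We choose $L>\alpha'/\alpha$ for all of them, and then take $R_0$ small. It therefore suffices to compare the exponents of $\delta$ strictly.

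In Subsections 4.3 and 4.4 we answer $m$ points and pass from $I(\delta)$ to $I(\zeta)$, where $\zeta=\delta^{\lambda^m}$. This proves Lemma 4.1 with $K=(p+2)L+1$. Indeed, the final $\Psi$ has a zero within $O(\varepsilon)$ of $x_B$, by the contraction principle. On the ball of radius $R^{K\lambda^N}$ about this zero, $|z|$ is less than half of the final $\delta$.

We use two kinds of moves.

*Bending.* Let $u$ be any bounded polynomial that vanishes on $S$, and let $b$ be the announced point. Choose a $y$-coordinate $s$ that vanishes on $S\cup\{b\}$ and on which $u$ does not depend. Let $\Theta$ replace $s$ by $s-\varepsilon u^d$, and put

$$G=F\circ\Theta-F=-\varepsilon su^d+\tfrac12\varepsilon^2u^{2d}.$$

This function is flat on $S$, and $I(\delta)$ is preserved. In the new coordinates,

$$s=0\ \text{ on }S,\qquad s+\varepsilon u^d=0\ \text{ on }S\cup\{b\}.\tag{5}$$

Each coordinate chosen below is subject to at most $2N$ orthogonality conditions, so it exists.

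*Shifting.* Let $A$ be an affine map of $z$ with $|A0|=\zeta$ whose linear part is within $\frac13$ of the identity. Let $s_i$ be orthonormal $y$-coordinates, and let $h_i$ be polynomials. Put

$$\Theta=\Big(y+\sum h_ie_{s_i},\,Az\Big),\qquad G=D(z)+\sum\big(s_ih_i+\tfrac12h_i^2\big),\tag{6}$$

where $D=|Az|^p-|z|^p$ for $|z|\le3\zeta$. Then $F+G=F\circ\Theta$ for $|z|\le3\zeta$. Since $|Az|\le\zeta$ implies $|z|\le3\zeta\le\delta$, such a move establishes the first half of $I(\zeta)$. We shall use the factorization

$$|Az|^p-|z|^p=(|Az|^2-|z|^2)P(z),\qquad P=\sum_{i=0}^{p/2-1}|Az|^{2i}|z|^{p-2-2i}.$$

For $\sigma\ge\zeta$ and $|z|\le\sigma$ we have $|P^{(j)}(z)|\le C\sigma^{p-2-j}$.

The polynomials $h_i$ serve to cancel the derivatives of $D$ at points already answered. The next lemma constructs them.

**Lemma 4.2.** *Let a $y$-coordinate $s$ and bounded polynomials $u$ and $\tau=(\tau_1,\tau_2)$ vanish on a set $S'$. Let $a\in B_2$ satisfy*

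$$\tau(a)=0,\qquad\mu=|u(a)|>0,\qquad\eta=|s(a)|=\varepsilon\mu^d.$$

*Suppose that $E=\sum_{|\alpha|\le2}\tau^\alpha E_\alpha$ near $a$, where the $E_\alpha$ are smooth and*

$$|E_\alpha^{(j)}(a)|\le C\varepsilon\,\eta^{d+1-|\alpha|-j}\mu^j,\qquad0\le j\le d-|\alpha|.\tag{7}$$

*Then there is a polynomial $h$ such that $h/\varepsilon$ is bounded, $sh+\frac12h^2$ is flat on $S'$, and $E+sh+\frac12h^2$ is flat at $a$.*

**Proof.** Since $\mu\le C$ and $\varepsilon$ is small, $\eta\le\min\{1,\mu,\mu^2\}$. Write $X=(y,z)$ and $U=u/u(a)$. Near $a$ introduce the functions

$$\xi=(\xi_1,\xi_2,\xi_3)=\Big(\frac{\tau}{\eta U},\ \frac{s}{s(a)U}-1,\ \frac{\mu(X-a)}{\eta}\Big).$$

They all vanish at $a$, and they need not be independent. Because $\eta\le\min\{\mu,\mu^2\}$, the function $U$ is a bounded polynomial in $\xi_3$ with constant term 1. Also, $\tau=\eta U\xi_1$ and $s=s(a)U(1+\xi_2)$.

Replace each $E_\alpha$ by its Taylor polynomial of degree $d-|\alpha|$ at $a$. By (7), up to a function flat at $a$, the function $E$ is a polynomial in $\xi$ with coefficients $O(\varepsilon\eta^{d+1})$. The function

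$$h_0=s\big(\sqrt{1-2E/s^2}-1\big)$$

is therefore smooth near $a$, and it satisfies $E+sh_0+\frac12h_0^2=0$. Expanding in powers of $\xi$, we obtain a polynomial $W$ of degree at most $d$, with coefficients $O(\varepsilon\eta^d)$, such that $h_0/U^d-W(\xi)$ is flat at $a$.

Put $h=U^dW(\xi)$. Then $h-h_0$ is flat at $a$, which gives the last assertion. Moreover, $h$ is a homogeneous form of degree $d$, with coefficients $O(\varepsilon)$, in the quantities

$$\eta U=\pm\frac\eta\mu u,\qquad\eta U\xi=\big(\tau,\ \pm s-\eta U,\ \pm u\,(X-a)\big).$$

These are bounded polynomials in $X$ that vanish on $S'$. Hence $h/\varepsilon$ is bounded, and $sh+\frac12h^2=O(|X-b|^{d+1})$ near every $b\in S'$. ∎

**4.3. Case (a): the threshold for quadratic convergence.** Here $\zeta=\delta^\lambda$. Let $u$ be the function from $I(\delta)$. When a point $b$ is announced, we make a shift that leaves $u$ unchanged, bend with $u$, and answer $b$.

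Suppose that $S$ is nonempty, and let $a$ be the last point answered. The preceding step has left an affine function $u_-(z)$ with $u_-(0)=\delta_-=\delta^{1/\lambda}$ and $|\nabla u_-|\le2$. By (5), it has also left a $y$-coordinate $s$ such that

$$u_-=s=0\ \text{ on }S\setminus\{a\},\qquad s(a)=-\varepsilon u_-(a)^d.$$

Choose a $z$-coordinate $t$ that vanishes on $S\cup\{b\}$ and on which $u$ does not depend. Put

$$\kappa=\zeta/\delta,\qquad\rho=(\zeta/\varepsilon)^{1/2},\qquad\rho'=\kappa/\varepsilon.$$

Our choice of $\lambda$ gives $\lambda>1>\lambda/2>\lambda-1>1/\lambda$. Hence $\zeta\ll\delta\ll\rho\ll\rho'\ll\delta_-$. In particular, $|z|\ge\delta_-/2>\rho'$ on $S\setminus\{a\}$.

*First case: $S$ is empty or $|z(a)|>\rho$.* Take

$$Az=z+\zeta e_t,\qquad D=\chi(z/\rho)\,(2\zeta t+\zeta^2)P,$$

with no $h_i$. Then $D$ vanishes near $S$, and $|D^{(j)}|\le C\zeta\rho^{p-1-j}\le C\varepsilon$ for $j\le p+1$. Thus (6) is a move. In the new coordinates, $u_+=\zeta-t$ vanishes on $S\cup\{b\}$.

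*Second case: $|z(a)|\le\rho$.* Take

$$Az=z+\kappa u(z)e_t,\qquad D=\chi(z/\rho')\,\kappa u\,(2t+\kappa u)P.$$

Then $D$ vanishes near $S\setminus\{a\}$, and $|D^{(j)}|\le C\kappa(\rho')^{p-j}\le C\varepsilon$ for $j\le p+1$. Apply Lemma 4.2 with $u_-$ in place of $u$, and with $\tau=(u,t)$, $E=D$ and $S'=S\setminus\{a\}$. Here $\delta_-/2\le\mu\le2\delta_-$.

The cutoff equals 1 near $a$. Only terms with $|\alpha|=2$ occur, and $|E_\alpha^{(j)}(a)|\le C\kappa\rho^{p-2-j}$. The exponent of $\delta$ in this bound exceeds the exponent on the right of (7) by

$$\Big(\frac{p\lambda}2-1-\frac{d(d-1)}\lambda\Big)+j\Big(\frac{d-1}\lambda-\frac\lambda2\Big),\qquad0\le j\le d-2.$$

The first term is positive because $\lambda>\lambda_*$. The second is nonnegative, because $j\ge1$ forces $d\ge3$ and we have $\lambda<2$. Thus (7) holds, and (6) with the resulting $h$ is a move. In the new coordinates, $u_+=\kappa u-t$ vanishes on $S\cup\{b\}$.

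In both cases $u_+(0)=\zeta$ and $|\nabla u_+|\le2$, while $u$ still vanishes on $S$. After bending with $u$ and answering $b$, we have $I(\zeta)$ with the function $u_+$. This proves Lemma 4.1 in case (a).

**4.4. Case (b): cycles of $m$ evaluations.** Here $\zeta=\delta^\gamma$ with $\gamma=\lambda^m>2$. Let $u_0$ be the function from $I(\delta)$, and let $S_0=S$. Denote the next points by $a_1,\dots,a_m$, and put $S_i=S_0\cup\{a_1,\dots,a_i\}$.

For $i=1,\dots,m-1$, when $a_i$ is announced, bend with $u_{i-1}$. Use a coordinate $s_i$ orthogonal to $s_1,\dots,s_{i-1}$. Then answer $a_i$ and put $u_i=s_i+\varepsilon u_{i-1}^d$. By (5),

$$s_i=0\ \text{ on }S_{i-1},\qquad u_i=0\ \text{ on }S_i.$$

The later bendings in the cycle preserve these relations.

When $a_m$ is announced, choose a $z$-coordinate $t$ that vanishes on $S_m$. Take $Az=z+\zeta e_t$ and

$$D=2\zeta tP\,\chi(4z/\delta)+\zeta^2P\,\chi(z/\delta^{4/3}).\tag{8}$$

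The $j$th derivatives of the two terms are $O(\zeta\delta^{p-1-j})$ and $O(\zeta^2\delta^{4(p-2-j)/3})$, respectively. Hence $\|D\|_{B_2}\le C\delta^{\gamma-2}\le\varepsilon$.

It remains to find $h_1,\dots,h_{m-1}$, with $h_i/\varepsilon$ bounded, that make $G$ in (6) flat on $S_{m-1}$. We then make this move, answer $a_m$, and obtain $I(\zeta)$ with the function $\zeta-t$. On the support of $D$ we have $u_0\ge\delta/2$, so $D$ vanishes near $S_0$. This settles $m=1$.

Let $m\ge2$. Put $\eta_0=\delta/2$ and, for $i\ge1$,

$$\eta_i=\tfrac13\varepsilon\eta_{i-1}^d,\qquad\theta_i=1-\chi\big(u_i/(2\eta_i)\big).$$

The exponent of $\delta$ in $\eta_i$ is $d^i$. Decompose $D=D_1+\dots+D_{m-1}$, where

$$D_i=D\theta_1\cdots\theta_{i-1}(1-\theta_i)\quad(i\le m-2),\qquad D_{m-1}=D\theta_1\cdots\theta_{m-2}.$$

On the support of $D_i$ we have $|u_{i-1}|\ge\eta_{i-1}$, so $D_i$ vanishes near $S_{i-1}$. We make each function $D_i+s_ih_i+\frac12h_i^2$ flat on $S_{m-1}$ separately.

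*The indices $i\le m-2$.* On the support of $D_i$ we also have $|u_i|\le2\eta_i$. Hence $|s_i|\ge\eta_i$ and $|u_{i-1}|^d\ge\eta_i$ there. Since $\eta_i\le\delta^2$, we have $|D_i^{(j)}|\le C\zeta\delta^{p-1}\eta_i^{-j}$ on $B_2$.

Put $J=m-i\ge2$. For $d\ge3$ we have $J(d+1)+1\le d^J$, and for $d=2$ we have $3J+1\le2^{J+1}$. Assumption (b) therefore gives $d^i(J(d+1)+1)\le p$, and so

$$C\zeta\delta^{p-1}\eta_i^{-J(d+1)-1}\le\varepsilon.\tag{9}$$

In particular, $D_i/s_i^2$ is small on the support of $D_i$. The function

$$\psi_i=s_i\Big(\sqrt{1-2D_i/s_i^2}-1\Big)u_{i-1}^{-d},$$

extended by zero outside this support, is smooth. It satisfies $|\psi_i^{(j)}|\le C\zeta\delta^{p-1}\eta_i^{-2-j}$ on $B_2$. By (9), these derivatives are at most $\varepsilon$ for $j<J(d+1)$.

We use Kergin interpolation [15, 16] in the following form. For any $J$ points of $B_2$, not necessarily distinct, and any smooth $\psi$, there is a polynomial $\pi$ of degree less than $J(d+1)$ such that $\psi-\pi$ is flat at these points. Its coefficients are at most $C\max_{j<J(d+1)}\sup_{B_2}|\psi^{(j)}|$, with $C$ independent of the points. The last bound follows from the integral formula in [16], with each point repeated $d+1$ times.

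Let $\pi_i$ be this polynomial for $\psi_i$ and the points $a_i,\dots,a_{m-1}$, and put $h_i=u_{i-1}^d\pi_i$. Then $h_i/\varepsilon$ is bounded, and $D_i+s_ih_i+\frac12h_i^2$ is flat at these points. It is also flat on $S_{i-1}$, where $s_i=u_{i-1}=0$.

*The index $i=m-1$.* Put $a=a_{m-1}$ and $q=d^{m-2}$. If $D_{m-1}$ vanishes near $a$, take $h_{m-1}=0$. Otherwise apply Lemma 4.2 with

$$s=s_{m-1},\quad u=u_{m-2},\quad\tau=(t,0),\quad S'=S_{m-2},\quad E=D_{m-1}.$$

According to (8), write $E=tE_1+E_0$. Up to constants and fixed powers of $\varepsilon$, the derivatives $E_1^{(j)}$ and $E_0^{(j)}$ are bounded by

$$\delta^{\gamma+p-2-qj}\qquad\text{and}\qquad\delta^{2\gamma+\frac43(p-2)-\max\{q,\frac43\}j},$$

respectively. The right-hand side of (7) increases with $\mu$, and $\mu\ge\eta_{m-2}$. Since $\gamma>2$, condition (7) follows if, for $0\le j\le d$,

$$p-qj\ge qd^2-q(d-1)j,$$

$$\tfrac43(p+1)-\max\{q,\tfrac43\}\,j\ge qd(d+1)-q(d-1)j.$$

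The first inequality holds because $p\ge d^m=qd^2$. For the second there are three cases.

- If $d\ge3$, then $\frac43p\ge\frac43qd^2\ge qd(d+1)$ and $q(d-1)\ge\max\{q,\frac43\}$.
- If $d=2$ and $m\ge3$, then $p\ge8q$ and $q\ge2$, which suffices.
- If $d=m=2$, then $q=1$, and the inequality follows from $\frac{20}3-\frac43j\ge6-j$ for $j\le2$.

Lemma 4.2 thus provides $h_{m-1}$. This completes the proof of Lemma 4.1, and hence of Theorem 2.2. ∎

**5. Conclusion.** For degenerate minima of order $p$ of functions of class $C^{p+1}$, the inequality $d(d-1)\ge2(p-1)$ decides whether a deterministic method with $d$ derivatives can converge quadratically in every dimension. For $d\ge3$, the optimal order is also determined on the ranges $d^m\le p\le1+d^m(d-1)/2$. For the fourth-order minima of [1] with $f\in C^5$, the third derivative is necessary for order 2 in all dimensions, and the fourth does not raise that order.

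The lower bounds use a kernel and a range of large dimension, and they rely on the finite smoothness of the objective. They make no claim about analytic objectives, randomized methods, or a one-dimensional kernel. The exact value of $\omega(d,p)$ outside the stated ranges, including $\omega(2,4)$, is not determined here.
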